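# The Data and Time Needed to Mine Fuzzy Lagged Co-clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy lagged co-cluster is a set of rows that follow a common profile on a set of columns. Each row has its own lag, and each entry may be displaced by up to $F$ further columns. We determine how much of an $m\times n$ matrix a miner must see, and how long it must run, to find a cluster on $\gamma n$ columns when a fraction $\varepsilon$ of the reported entries may be wrong.

The amount of data obeys a square-root law. On every matrix it suffices to observe each entry with probability $n^{-c\sqrt\varepsilon}$, and no non-adaptive choice of entries improves on more than the constant $c$. Compression helps little: arbitrary summaries, computed row by row, need $n^{1-O(\sqrt\varepsilon\log(1/\varepsilon))}$ bits per row. These bounds are unconditional. The optimal run-time is $(mn)^{\Theta(\log((F+1)/\gamma)/\varepsilon)}$, where the lower bound assumes the Gap Exponential Time Hypothesis. For $k\ge3$ rows, one of which is known in full, we also find the exact exponent of the summary size needed to estimate the largest cluster: it is $1-1/(k-1)$.

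## 1 Introduction

Sensors, markets and laboratories record many objects over long periods. Objects driven by a common cause tend to behave alike, though only some of them do so, and only part of the time. Co-clustering searches for such subsets of rows and columns [2].

The response to a common cause is rarely simultaneous. A bird repeats its leader's turn after a delay, and the delay varies from turn to turn. Shaham, Sarne and Ben-Moshe [1] introduced fuzzy lagged co-clusters to describe this behavior. They gave a Monte-Carlo algorithm with run-time about $(mn)^{1+\log(1/\gamma)}$, and stated that it encompasses an optimal cluster in any matrix. They also found that a small part of their pigeon-flight data was enough to identify the flocks, but made no general claim about this.

Two questions follow. How much of the data does a miner need? How much time does it need?

We first show that exact mining is NP-hard even for clusters of linear size, so the guarantee of [1] must be relaxed. We therefore allow a fraction $\varepsilon$ of the reported entries to be exceptions. The main contribution of this paper is to answer both questions in that setting.

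| Resource | Sufficient | Necessary |
|---|---|---|
| Entries per row, chosen in advance | $n^{1-\Omega(\sqrt\varepsilon)}$ | $n^{1-O(\sqrt\varepsilon)}$ |
| Bits per row, arbitrary summaries | $n^{1-\Omega(\sqrt\varepsilon)}$ | $n^{1-O(\sqrt\varepsilon\log(1/\varepsilon))}$ |
| Time | $(mn)^{O(\log((F+1)/\gamma)/\varepsilon)}$ | $(mn)^{\Omega(\log((F+1)/\gamma)/\varepsilon)}$, under Gap-ETH |

The square root may be unexpected. To notice that an $\varepsilon$ fraction of a column is wrong, one must see about $1/\varepsilon$ of its entries. Sampling at rate $\rho$ leaves about $n\rho^s$ columns visible in $s$ given rows, which suggests that $\rho\approx n^{-\varepsilon}$ is needed. Our algorithm instead combines statistics on groups of only $O(1/\sqrt\varepsilon)$ rows. It certifies a cluster without verifying any single column.

The lower bound for summaries faces a different difficulty. The rows of a cluster resemble one another, so each could use its contents to decide which positions to keep. They might thereby keep the same columns without knowing their lags. We limit such coordination by a hypercontractive inequality.

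Section 2 presents the model and the hardness results. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bounds on data. Section 5 reviews related work, and Section 6 concludes.

## 2 Model

Let $A$ be an $m\times n$ matrix whose entries have $O(\log mn)$ bits, and fix an integer fuzziness $F\ge0$. A *label* for a row is a pair $(t,R)$ of an integer lag and a real offset. A *point* is a pair $(j,c)$ of an integer column and a real value. Row $i$ with label $(t,R)$ *fits* the point $(j,c)$ with error $w$ if

$$|A_{i,j+t+f}-R-c|\le w\quad\text{for some } |f|\le F \text{ with } 1\le j+t+f\le n.$$

Otherwise it *misses* the point. This is the additive model of [1], indexed as in their algorithm.

**Definition 1.** An *$\varepsilon$-cluster* with error $w$ consists of a set $I$ of labelled rows and a set $J$ of columns with values $C_j$, such that row $i$ misses $(j,C_j)$ for at most $\varepsilon|I||J|$ pairs $(i,j)\in I\times J$. These pairs are the *exceptions*. A $0$-cluster is called *exact*.

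We may translate $J$ against the lags, and the values against the offsets. Thus any one row may be given the label $(0,0)$.

**Definition 2.** Fix constants $F$, $\gamma\in(0,1]$, $\eta\in(0,1/2]$ and $\varepsilon\in[0,1)$. Given $A$, $w$ and $\beta$, a *miner* returns either "none" or at least $\beta m$ labelled rows. With probability at least $2/3$, both of the following must hold.

1. The returned rows, if any, extend to an $\varepsilon$-cluster with error $(1+\eta)w$ and at least $(1-\eta)\gamma n$ columns.
2. The answer is not "none" if $A$ has an exact cluster with error $w$, at least $\beta m$ rows and at least $\gamma n$ columns.

A miner returns only rows and labels, because it may not have seen most of the columns. Given the complete rows, the columns are recovered by choosing the best value in each column and keeping the best columns.

### 2.1 Hardness Results

Consider 3-CNF formulas with $N$ variables and $M$ clauses, in which every variable occurs in between $1$ and $g$ clauses. We repeat literals so that each clause has three occurrences of variables. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least $\delta M$ clauses.

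For suitable absolute constants $g$ and $\delta$, this problem is NP-hard [6, 7]. The Gap Exponential Time Hypothesis (Gap-ETH) states that randomized algorithms need time $2^{\Omega(N)}$ for it [8, 9]. The hypothesis is usually stated for $O(N)$ clauses; the linear-size reduction of [7] then bounds the occurrences.

**Theorem 1.** *Assume Gap-ETH. There is an absolute constant $c>0$ such that, if $0<\varepsilon\le c$, $\gamma\le1/2$ and $\gamma/(F+1)\le c$, then no miner runs in time*

$$O\big((mn)^{c\log((F+1)/\gamma)/\varepsilon}\big).$$

*This holds already for $\beta=1$ and $w=0$.*

The digits of each lag will store $\Theta(\log n)$ variables, and each column will test many clauses at once.

*Proof.* Put $\lambda=\delta/28$ and $\alpha=\delta/(16\ln(1/\lambda))$, and fix an even integer $B\ge120/\delta$. Let $r$ be the largest integer with $8^r\le0.7(F+1)/\gamma$. Then $(2F+1)/8^r\le23\gamma$. For small $c$ we also have $r\ge2$ and $23e^{-\delta r/8}<1/5$. Let $k$ be any integer with

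$$90gr/\alpha\le k\le N,\qquad 8k\varepsilon\le\alpha r. \tag{1}$$

In particular, $\varepsilon<1/8$.

*Digits.* Let $\ell=\lceil N/k\rceil$. Assign to each variable $x$ its own pair $(i(x),l(x))$ of a row in $\{1,\dots,k\}$ and a digit position in $\{0,\dots,\ell-1\}$. For an integer $y$, let $y_l=\lfloor y/B^l\rfloor \bmod B$. Set $\mathrm{bit}_x(y)=1$ if $y_{l(x)}\ge B/2$, and $\mathrm{bit}_x(y)=0$ otherwise.

A clause is *void* at $y$ if one of its variables has $y_{l(x)}\in\{B/2-1,B-1\}$. Call $y$ *usable* if at most $\delta M/2$ clauses are void. For uniform $y$ modulo $B^\ell$, each clause is void with probability at most $6/B$. By Markov's inequality, at least $9/10$ of the residues are usable.

*Tests.* A *test* is a sequence $h=(h_1,\dots,h_r)$ of clauses. An index $s$ is a *repeat* if $h_s$ and an earlier clause have variables assigned to the same row. Two random clauses share a row with probability at most $3g\ell/M\le18g/k$. A random test therefore has at most $9gr^2/k\le\alpha r/10$ repeats in expectation. Call $h$ *usable* if it has at most $\alpha r$ repeats. At least $9/10$ of the tests are usable.

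An *answer* $u\in\{0,1\}^{3r}$ has one bit $u_{s,x}$ for each occurrence $x$ in each clause $h_s$.

*The matrix.* The columns are the triples $(y,h,u)$ with $0\le y<10B^\ell$, in lexicographic order. Each $y$ has $H=(8M)^r$ columns, so $n=10B^\ell H$. The entry at $(y,h,u)$ is either the symbol $[h,u]$ or a new junk symbol.

- *Variable row $i$*, for $1\le i\le k$, has $[h,u]$ if $u_{s,x}=\mathrm{bit}_x(y)$ for every occurrence with $i(x)=i$.
- The *reference row* has $[h,u]$ if $y$ and $h$ are usable and the bits $u_{s,x}\oplus\mathrm{bit}_x(y)$ satisfy every clause $h_s$ that is not void at $y$. We then call the triple *accepted*.

The matrix consists of the $k$ variable rows and $k$ identical copies of the reference row. Number the symbols $1,\dots,V$, and give symbol $v$ the value $v+2Vv^2$. A nonzero difference of two values then determines both symbols.

*Satisfiable formulas.* Let $b$ be a satisfying assignment, and put

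$$t_i=\sum_{x:\,i(x)=i}b_x\,(B/2)\,B^{l(x)}.$$

Give variable row $i$ the label $(t_iH,0)$ and the reference rows the label $(0,0)$. Define the answer $u^*=u^*(y,h)$ by

$$u^*_{s,x}=\mathrm{bit}_x(y+t_{i(x)}). \tag{2}$$

Carries are at most one, so $u^*_{s,x}\oplus\mathrm{bit}_x(y)=b_x$ in every clause that is not void. Hence all rows show $[h,u^*]$ at column $(y,h,u^*)$ whenever $h$ is usable and $y<9B^\ell$ is usable.

This happens in at least a $0.9^3>0.7$ fraction of the blocks $(y,h)$. Within its block of $8^r$ columns, such a position is at distance at most $F$ from at least $\min(F+1,8^r)$ columns. We obtain an exact cluster with all rows and at least $\gamma n$ columns.

*Formulas far from satisfiable.* Suppose there is an $\varepsilon$-cluster with all rows and $|J|\ge\gamma n/2$. It has at most $2k\varepsilon|J|$ exceptions, so some reference row has at most $2\varepsilon|J|$. Give that row the label $(0,0)$, and discard three kinds of columns:

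- those it misses, at most $|J|/4$;
- those with more than $8k\varepsilon$ exceptions, at most $|J|/4$;
- those fitted both by it and by a variable row with nonzero offset.

In the third case the offset determines the reference symbol, which occurs at most $n/H$ times in its row. So there are at most $k(2F+1)n/H=o(n)$ such columns. For large $N$, at least $\gamma n/5$ columns remain.

Take a remaining column $j$. Some variable row with zero offset fits it, so $C_j$ is not junk. Thus $C_j=[h,u]$ for an accepted triple $(y,h,u)$ within distance $F$ of $j$.

Let $T_i$ be the lag of variable row $i$, and now let $t_i$ be an integer nearest to $T_i/H$. Define $u^*$ by (2). If row $i$ fits column $j$, then it has $[h,u]$ at a position $(y',h,u)$ with $|(y'-y)H-T_i|\le2F<H/2$. So $y'=y+t_i$, and $u$ agrees with $u^*$ on all occurrences assigned to row $i$.

Call $s$ *wrong* if $u$ and $u^*$ differ on $h_s$. Wrong indices that are not repeats give exceptions in distinct rows. The triple therefore has at most $8k\varepsilon+\alpha r\le2\alpha r$ wrong indices.

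We count such triples for a fixed usable $y$. The assignment $b_x=\mathrm{bit}_x(y+t_{i(x)})\oplus\mathrm{bit}_x(y)$ violates at least $\delta M/2$ clauses that are not void. In an accepted triple, every index holding such a clause is wrong. Hence

$$\sum_{(h,u):\,(y,h,u)\text{ accepted}}\lambda^{\#\text{wrong}}\le\big(M(1-\delta/2+7\lambda)\big)^r\le M^re^{-\delta r/4}.$$

At most $M^re^{-\delta r/4}\lambda^{-2\alpha r}=M^re^{-\delta r/8}$ of these triples have at most $2\alpha r$ wrong indices. Summing over $y$, the number of remaining columns is at most

$$(2F+1)\,8^{-r}e^{-\delta r/8}\,n<\gamma n/5,$$

a contradiction.

*Size.* A miner thus solves the gap problem. Choose $k=\lfloor\alpha r/(8\varepsilon)\rfloor$, which satisfies (1) for small $c$ and large $N$. Then $k=\Omega(\log((F+1)/\gamma)/\varepsilon)$ and $mn=B^{N/k}\,\mathrm{poly}(N)$. Since $B$ is absolute, the stated run-time with small enough $c$ contradicts Gap-ETH. ∎

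**Corollary 1.** *Let $\varepsilon=0$, with $\gamma$ and $F$ as in Theorem 1. There is no polynomial-time miner unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under Gap-ETH, a miner needs time $n^{\Omega(k)}$ on $2k$ rows, for every large fixed $k$.*

*Proof.* The second condition in (1) is now vacuous. Taking $k=N$ gives a polynomial reduction, and keeping $k$ fixed gives the second claim. ∎

**Remark 1.** Corollary 1 shows that the guarantee stated in [1] cannot hold for every matrix unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof of Theorem 1 there uses $(3|J^*|/n)^{|S|}$ to bound the probability that a sample $S$ falls within a given set of $3|J^*|$ columns. That bound requires $S$ to be drawn from all $n$ columns, whereas it is drawn from $J^*$.

## 3 The Algorithm

We now mine clusters when each entry is observed independently with a known probability $\rho$. In this section $\varepsilon>0$, and $n$ is large in terms of the constants.

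### 3.1 Description

Put $w'=(1+\eta)w$. All fits in this section have error $w'$. Call a number *round* if it is a multiple of $\eta w$; when $w=0$, every number is round. Given an exact cluster with error $w$, give one of its rows the label $(0,0)$ and round the offsets and values to the nearest round numbers. The cluster remains exact with error $w'$.

Fix a *seed row* $i_0$. Let $X$ be the set of points with round values that the seed fits with label $(0,0)$. These points lie in at most $2n$ columns, and each column has at most

$$Q=\lceil(2F+1)(2/\eta+3)\rceil$$

of them. Thus $|X|\le2Qn$.

A label $(t,R)$ of row $i$ is a *candidate* if $|t|\le2n$ and $R$ is round and within $2w'$ of some difference $A_{i,a}-A_{i_0,b}$. It is *available* if this holds for two observed entries. Each row has $O(n^3)$ candidates. They include every label with a round offset that fits a point of $X$.

Let $d$ be the least positive integer such that $k=d^2\ge40Q^2/(\eta\gamma^2\varepsilon)$. With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, define

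$$W(z)=\frac{1-\mathcal T_d(1-2z/k)}{2z}.$$

This is a polynomial of degree $d-1$. Since $\mathcal T_d'(1)=d^2$ and $|\mathcal T_d|\le1$ on $[-1,1]$,

$$W(0)=1,\qquad 0\le W(z)\le1/z\quad(1\le z\le k). \tag{3}$$

Given a tuple of $k-1$ labelled rows, let $z(j,c)$ be the number of them that miss $(j,c)\in X$. Weight the points and the columns by

$$\omega(j,c)=W(z(j,c)),\qquad \psi(j)=1-\prod_{c:\,(j,c)\in X}\big(1-\omega(j,c)\big).$$

Let $\Psi=\sum_j\psi(j)$. The *score* of a labelled row is the total $\omega$-weight of the points of $X$ that it misses.

**Algorithm 1.** For every seed row, and every tuple of $k-1$ rows with available labels (repetitions allowed):

1. Estimate $\Psi$, and the score of every row under every available label, as in Lemma 2 below.
2. If the estimate of $\Psi$ is below $\gamma n-n/k$, skip the tuple.
3. Let $I$ consist of the rows having a label with estimated score at most $(4Q+1)n/k$. Choose one such label for each, and add $I$ to the output list.

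To obtain a miner, return any listed set with at least $\beta m$ rows, or "none" if there is no such set.

### 3.2 Run-time

There are $(mn)^{O(k)}$ choices of seed, tuple and tested label, and each estimate takes $O(n)$ arithmetic operations. For fixed $F$, $\gamma$ and $\eta$, the total is $(mn)^{O(1/\varepsilon)}$.

### 3.3 Guarantee of the Algorithm

Put $h=(Qd+2)(2F+1)$, which is $O(1/\sqrt\varepsilon)$.

**Theorem 2.** *Let $A$ be any matrix with $m\le2^{n^{1/3}}$, and let $\rho\ge n^{-1/(4h)}$. With probability $1-o(1)$:*

*(a) every listed set $I$ extends to an $\varepsilon$-cluster $(I,J)$ with error $w'$ and $|J|\ge(1-\eta)\gamma n$;*

*(b) for every exact cluster $(I^*,J^*)$ with error $w$ and $|J^*|\ge\gamma n$, one of these $\varepsilon$-clusters has $I\supseteq I^*$ and, up to translation, $J\supseteq J^*$.*

The proof has two stages. The first shows that a few rows of a cluster give a low score to all its rows. The second shows that scores can be estimated.

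**Lemma 1.** *Let $\mathcal E$ be a nonempty family of functions $X\to\{0,1\}$. There is a sum $z$ of $k-1$ members of $\mathcal E$ such that*

$$\sum_{x\in X}W(z(x))\,e(x)\le2|X|/k\qquad\text{for all } e\in\mathcal E.$$

*Proof.* Let $G(s)=W(0)+\dots+W(s-1)$, with $G(0)=0$. Choose $e_1,\dots,e_k\in\mathcal E$ to maximize $\sum_XG(Z)$, where $Z=e_1+\dots+e_k$. Replacing $e_l$ by $e$ cannot increase this sum, so

$$\sum_XW(Z-e_l)\,e\le\sum_XW(Z-e_l)\,e_l.$$

The right sides, summed over $l$, equal $\sum_{x:Z(x)\ge1}Z(x)W(Z(x)-1)$. By (3) this is at most $2|X|$. Take $z=Z-e_l$ for an index $l$ with the smallest right side. ∎

**Lemma 2.** *With probability $1-o(1)$, the following hold for every seed. The value $\Psi$ and all scores, for all tuples and labels drawn from the candidates, can be estimated within $n/k$. Every candidate label of a non-seed row that fits points of $X$ in $\gamma n$ columns is available. So is the seed's label $(0,0)$.*

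*Proof.* Expand $\psi(j)$, or the contribution of column $j$ to a score, as a polynomial in the indicators of misses. Each monomial involves at most $Qd$ members of the tuple. Group the monomials by the set $U$ of members involved. The required quantity becomes $\sum_{U,j}g_U(j)$, where the terms are bounded by a constant.

The term $g_U(j)$ is determined by the entries within distance $F$ of the lagged column $j$ in the seed, in the members of $U$, and in the tested row. These form a set $E_{U,j}$ of at most $h$ entries, at known positions. Use the unbiased estimate

$$\sum_{U,j}g_U(j)\,\rho^{-|E_{U,j}|}\,\mathbf 1[\text{all of } E_{U,j}\text{ is observed}].$$

It depends on $O(n)$ independent observation events. Each affects $O(1)$ terms, and so changes the sum by $O(\rho^{-h})=O(n^{1/4})$. By McDiarmid's inequality, the error exceeds $n/k$ with probability $e^{-\Omega(\sqrt n)}$.

A label of a non-seed row that fits points in $\gamma n$ columns has $\Omega(n)$ disjoint pairs of entries that would make it available. These come from columns more than $2F$ apart. None of the pairs is observed with probability $e^{-\Omega(\rho^2n)}\le e^{-\Omega(\sqrt n)}$. The seed's label $(0,0)$ needs only one observed entry. A union bound over $(mn)^{O(k)}$ events completes the proof. ∎

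*Proof of Theorem 2.* Assume the conclusions of Lemma 2.

(a) A tuple that is not skipped has $\Psi\ge\gamma n-2n/k$. Let $J=\{j:\psi(j)\ge\eta\gamma/4\}$. Since $0\le\psi\le1$ and $\psi$ is supported on at most $2n$ columns,

$$|J|\ge\Psi-\eta\gamma n/2\ge(1-\eta)\gamma n.$$

For $j\in J$, let $C_j$ maximize $\omega(j,c)$. As $\psi(j)\le\sum_c\omega(j,c)$, we have $\omega(j,C_j)\ge\eta\gamma/(4Q)$. Each row of $I$ has score at most $(4Q+2)n/k\le5Qn/k$. Its number of exceptions is therefore at most

$$\frac{20Q^2n}{\eta\gamma k}\le\frac{\varepsilon\gamma n}{2}\le\varepsilon|J|.$$

(b) Take a seed in $I^*$ and round the cluster as in Section 3.1. All its labels are available. Apply Lemma 1 to the miss indicators of its rows. For the resulting tuple, each row of $I^*$ has score at most $4Qn/k$.

Every point of the cluster has $z=0$, so $\psi(j)=1$ on $J^*$. Hence $\Psi\ge\gamma n$ and the tuple is not skipped. It gives $I\supseteq I^*$ and $J\supseteq J^*$. ∎

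### 3.4 Extension: Complete Matrices

When all entries are known, the column-sampling strategy of [1, 3, 4] matches Theorem 1 in all three parameters.

**Theorem 3.** *For $\gamma\le1/2$ and $\varepsilon>0$, there is a miner with run-time $(mn)^{O(\log((F+1)/\gamma)/\varepsilon)}$. The constant in the exponent depends only on $\eta$.*

*Proof.* Let $\Lambda=O(n^3)$ bound the number of candidates per row, and put $s=\lceil\ln(2m\Lambda)/\varepsilon\rceil$. For each seed, a trial draws $s$ independent uniform points of $X$. It keeps each row having a candidate label that fits all of them, with one such label.

The trial then takes the point of $X$ with the fewest misses in each column, and keeps the best $\lceil\gamma n\rceil$ columns. It returns the rows if the result is an $\varepsilon$-cluster with at least $\beta m$ rows.

Suppose the seed belongs to an exact cluster as in Definition 2, and let $X^*\subseteq X$ be its rounded points. With probability at least $(\gamma/2Q)^s$, all sampled points lie in $X^*$, and they are then uniform in $X^*$. Given this, the probability that some candidate missing more than $\varepsilon|X^*|$ of its points fits the sample is at most $m\Lambda e^{-\varepsilon s}\le1/2$.

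If no such candidate fits the sample, the trial succeeds: it keeps all rows of the cluster, and its columns have exception rate no greater than that of $X^*$. Thus $O((2Q/\gamma)^s)$ trials per seed suffice. ∎

## 4 Limits of Partial Data

A *summary scheme* maps each row $i$ to a string $S_i$ of $K$ bits, using only that row and random bits shared by all rows. A decoder sees the summaries and the random bits. Computation is unrestricted.

Let $\mathrm{agr}(A)$ be the largest number of columns in an exact cluster with error $0$ that contains all rows of $A$. Relative entropy $\mathrm{KL}$ and mutual information are measured in nats.

### 4.1 The Square-Root Law

**Theorem 4.** *For every $\delta\in(0,1/2)$ there is a constant $C$ such that the following holds for every $F$, all sufficiently large $k$, and arbitrarily large $n$. To distinguish $k\times n$ matrices with $\mathrm{agr}\ge(1-\delta)n$ from those with $\mathrm{agr}\le\delta n$, with probability $2/3$:*

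*(a) a summary scheme needs $K\ge n^{1-C(\log k)/\sqrt k}$;*

*(b) an algorithm that chooses in advance which entries to read needs $n^{1-C/\sqrt k}$ entries from some row.*

Each column will have a hidden rate $\theta$ at which its entries are corrupted. Lemma 3 gives two laws for $\theta$ that look alike in any $d$ rows. Lemma 4 limits how well $d+1$ rows can coordinate. Throughout, $0<a\le1/3$, $d\ge4$ is an integer, and $D=d+1$.

**Lemma 3.** *There are probability measures $\pi_+,\pi_-$ on $[0,1]$ such that:*

1. *their first $d$ moments agree;*
2. *$\pi_+(\{0\})\ge1-5a^2$, while $\pi_-$ is supported on $[a^2/d^2,1]$;*
3. *both satisfy $\mathbb E\,e^{d\theta/2}\le2$, and their common mean $p$ lies in $[a^2/d,\,2/d]$.*

*Proof.* For integers $|i|\le d$, put

$$b_i=\binom{2d}{d+i}\Big/\binom{2d}{d}=\prod_{l=1}^{|i|}\Big(1-\frac{2l-1}{d+l}\Big)\le e^{-i^2/(2d)},\qquad c_i=\frac{(-1)^ib_i\,a^2}{a^2-i^2}.$$

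Then $c_0=1$, and

$$\sum_{i\ne0}|c_i|\,e^{i^2/(2d)}\le2a^2\sum_{i\ge1}\frac1{i^2-a^2}\le4a^2. \tag{4}$$

Write $\langle x\rangle$ for the unit mass at $x$, and let

$$\sigma=\sum_ic_i\big(\langle i^2/d^2\rangle-\langle a^2/d^2\rangle\big).$$

If $P$ is a polynomial of degree at most $d$, then $(P(i^2/d^2)-P(a^2/d^2))/(a^2-i^2)$ is a polynomial in $i$ of degree below $2d$. Its $2d$-th finite difference vanishes, so $\int P\,d\sigma=0$.

The atom of $\sigma$ at $0$ is $1$, and by (4) its atom at $a^2/d^2$ is negative. The positive and negative parts $\sigma_\pm$ therefore have the same mass $Z\in[1,1+4a^2]$. Set

$$\pi_\pm=(1-a^2)\,\sigma_\pm/Z+a^2\langle1/d\rangle.$$

Claims 1 and 2 follow. By (4), the integral of $e^{d\theta/2}$ against $\sigma_\pm/Z$ is at most $e^{a^2/(2d)}+4a^2<2$. Also $e^{1/2}<2$, so $\mathbb E\,e^{d\theta/2}\le2$. This gives $p\le2/d$, and the atom at $1/d$ gives $p\ge a^2/d$. ∎

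**Lemma 4.** *Let $q=288a^{-2}(2+\ln(d/a^2))$. Consider a random binary matrix with $D$ rows $z_1,\dots,z_D$ and finitely many independent columns. Each column draws $\theta$ from a specified one of $\pi_\pm$, and then has independent $\mathrm{Bernoulli}(\theta)$ entries. For all nonnegative functions $f_i$,*

$$\mathbb E\prod_{i=1}^Df_i(z_i)\le\prod_{i=1}^D\big(\mathbb E f_i(z_i)^q\big)^{1/q}.$$

*Proof.* It suffices to treat one column. The general case follows by applying that case to the last column, with the others fixed, and using induction.

Let $\pi$ be the law of $\theta$. For a positive function $f$ on $\{0,1\}$, put $g(\theta)=(1-\theta)f(0)+\theta f(1)$. By Hölder's inequality and continuity, it suffices to show $\|g\|_{L^D(\pi)}\le\|f\|_q$, where the latter norm is under $\mathrm{Bernoulli}(p)$. We identify Bernoulli laws with their means.

We use the variational formula

$$\ln\mathbb E_Pe^\varphi=\max_{P'}\big(\mathbb E_{P'}\varphi-\mathrm{KL}(P'\|P)\big).$$

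Apply it to $D\ln g$, use the concavity of $\ln g$, and then apply it to $\ln f$. This gives a law $\pi'$ with mean $p'$, and a number $p''$, such that

$$\ln\|g\|_{L^D(\pi)}\le\ln g(p')-\frac{\mathrm{KL}(\pi'\|\pi)}D=\mathbb E_{p''}\ln f-\mathrm{KL}(p''\|p')-\frac{\mathrm{KL}(\pi'\|\pi)}D.$$

The same formula gives $\ln\|f\|_q\ge\mathbb E_{p''}\ln f-\mathrm{KL}(p''\|p)/q$. It remains to prove

$$\mathrm{KL}(p''\|p)\le q\Big(\mathrm{KL}(p''\|p')+\frac{\mathrm{KL}(\pi'\|\pi)}D\Big). \tag{5}$$

Put $Y=d\theta$ and $y=d|p'-p|$. We have $Y^2e^{Y/4}\le9e^{Y/2}$. For $|\lambda|\le1/4$, Taylor's formula and Lemma 3 therefore give

$$\ln\mathbb E_\pi e^{\lambda Y}\le\lambda\,\mathbb E_\pi Y+9\lambda^2.$$

Use the variational formula with $\varphi=\lambda Y$, where $\lambda$ has the sign of $p'-p$ and $|\lambda|=\min(y,1)/18$. It yields

$$\mathrm{KL}(\pi'\|\pi)\ge\min(y^2,y)/36.$$

Let $\mathrm H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ be the squared Hellinger distance. It is bounded by the $\chi^2$-divergence and by the $\ell_1$ distance, so

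$$\mathrm H^2(p',p)\le\min\Big(\frac{(p'-p)^2}{p(1-p)},\,2|p'-p|\Big)\le\frac{2\min(y^2,y)}{a^2d}\le\frac{144}{a^2}\cdot\frac{\mathrm{KL}(\pi'\|\pi)}D.$$

We also have the standard inequalities [10]

$$\mathrm H^2(P,P')\le\mathrm{KL}(P\|P')\le\big(2+\ln\max(P/P')\big)\,\mathrm H^2(P,P').$$

Together with the triangle inequality for $\mathrm H$, they give

$$\mathrm{KL}(p''\|p)\le2\big(2+\ln(1/p)\big)\big(\mathrm{KL}(p''\|p')+\mathrm H^2(p',p)\big).$$

Since $1/p\le d/a^2$, this proves (5). ∎

*Proof of Theorem 4.* First let $F=0$. Choose $a^2=\delta/8$ and $d=\lfloor a\sqrt{k/\ln(2/\delta)}\rfloor$, and put $\tau=a^2/k$.

*The two distributions.* For each integer $x$, draw $\theta_x$ independently, always from $\pi_+$ or always from $\pi_-$. Given these rates, draw independent bits $z_{i,x}\sim\mathrm{Bernoulli}(\theta_x)$ and noise bits $e_{i,x}\sim\mathrm{Bernoulli}(\tau)$. Put $u_{i,x}=\max(z_{i,x},e_{i,x})$. Draw independent uniform lags $T_i\in\{1,\dots,\lceil a^2n\rceil\}$, and set

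$$A_{i,y}=i\cdot u_{i,\,y-T_i}\qquad(1\le i\le k,\ 1\le y\le n).$$

At most $2n$ values of $x$ are relevant.

Under $\pi_+$, use the labels $(T_i,0)$. At least $(1-a^2)n$ columns are in range for all rows, and each is all zero with probability at least $1-6a^2$. So $\mathrm{agr}\ge(1-\delta)n$ with probability $1-o(1)$.

Under $\pi_-$, consider arbitrary labels. If two offsets differ, every column without exceptions uses a nonzero entry of one of those two rows. With probability $1-o(1)$, any two rows have at most $2(p+\tau+o(1))n$ such entries, which is below $\delta n$ for large $k$.

If all offsets agree, a column without exceptions must be all zero. For fixed lags this has probability at most $(1-a^2/d^2)^k\le\delta/2$. The variables belonging to one $x$ affect at most $k$ columns. McDiarmid's inequality and a union bound over $(2n)^k$ choices of relative lags give $\mathrm{agr}\le\delta n$ with probability $1-o(1)$.

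A successful scheme therefore has a choice of random bits for which the two laws of $(S_1,\dots,S_k)$ are at total variation distance at least $1/4$. Fix those bits.

*Influence of a position.* Under either distribution, the bits $z$ along one row are independent $\mathrm{Bernoulli}(p)$. Fix a position $y$, and values $\zeta$ for these bits at the other positions of row $i$. Let $\Delta_i(y,\zeta)$ be the total variation distance between the laws of $S_i$ when the bit $u$ at position $y$ is set to $0$ and to $1$. The randomness here is the noise at the other positions.

Put $v_i(y)=\mathbb E_\zeta\,\Delta_i(y,\zeta)^2$. Both quantities are zero for positions out of range.

When $z=0$ at position $y$, Pinsker's inequality shows that $S_i$ carries information at least $2\tau(1-\tau)\Delta_i^2\ge\tau\Delta_i^2$ about the noise bit there. This case has probability at least $1/2$. Index the bits of row $i$ by position. The noise bits are independent, so

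$$K\ge I(S_i;e\mid z)\ge\sum_yI(S_i;e_y\mid z)\ge\frac\tau2\sum_yv_i(y). \tag{6}$$

*Changing one column.* Pass from $\pi_+$ to $\pi_-$ one value of $x$ at a time. At step $x$, condition on the lags and on all bits $z_{i,x'}$ with $x'\ne x$. Given also the bits $u_{i,x}$, the summaries are independent. The law of $S_i$ is one of two laws, according to $u_{i,x}$, and these are at distance $\Delta_i=\Delta_i(x+T_i,\zeta_i)$.

Two such laws can be written as $(1-\Delta_i)P+\Delta_iP_0$ and $(1-\Delta_i)P+\Delta_iP_1$. We may therefore generate the summaries by marking each row independently with probability $\Delta_i$, and letting only the marked rows look at $u_{i,x}$.

If at most $d$ rows are marked, their bits have the same law under $\pi_+$ and $\pi_-$. Indeed, the probability of any outcome given $\theta_x$ is a polynomial in $\theta_x$ of degree at most $d$. So step $x$ changes the law of the summaries by at most

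$$\sum_{|U|=D}\mathbb E\prod_{i\in U}\Delta_i(x+T_i,\zeta_i).$$

Given the lags, Lemma 4 and $\Delta_i^q\le\Delta_i^2$ bound each expectation by $\prod_{i\in U}v_i(x+T_i)^{1/q}$. By (6),

$$\mathbb E_{T_i}v_i(x+T_i)\le\frac{2kK}{a^4n}.$$

Use the independence of the lags and Jensen's inequality, and sum over $x$. We obtain

$$\frac14\le2n\cdot2^k\Big(\frac{2kK}{a^4n}\Big)^{D/q}.$$

Thus $K=\Omega(n^{1-q/D})$, with a constant depending on $k$ and $\delta$. As $q/D=O((\log k)/\sqrt k)$, this proves (a).

For (b), suppose at most $K$ fixed positions are read in each row. Mark row $i$ at step $x$ if position $x+T_i$ is read. The same argument gives $1/4\le2n\cdot2^k(K/(a^2n))^D$, so $K=\Omega(n^{1-1/D})$.

*Positive fuzziness.* Take the construction for $\delta/2$, with $n_0$ columns, and repeat each entry $L=\lceil8Fk/\delta\rceil$ times. For any labels, at most $2Fk(n_0+1)\le\delta Ln_0/2$ columns have, in some row, a window of $2F+1$ positions that crosses the boundary of a run. The other columns, grouped by residue modulo $L$, behave as columns of the original matrix with $F=0$. So $\mathrm{agr}/n$ does not decrease, and it increases by at most $\delta/2$. Both lower bounds carry over. ∎

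**Corollary 2.** *Fix $F$ and $\gamma\le1/2$, and let $\varepsilon>0$ be small. A miner that works from summaries needs $n^{1-O(\sqrt\varepsilon\log(1/\varepsilon))}$ bits per row. A miner that chooses its entries in advance needs $n^{1-O(\sqrt\varepsilon)}$ from some row. The least observation probability at which mining is always possible is therefore $n^{-\Theta(\sqrt\varepsilon)}$, for $m\le2^{n^{1/3}}$.*

*Proof.* Take $k=\lfloor1/(3\varepsilon)\rfloor$, $\delta=\gamma/4$, $\beta=1$ and $w=0$. If $\mathrm{agr}\ge(1-\delta)n$, the miner must return rows. If $\mathrm{agr}\le\delta n$, then among any $\gamma n/2$ or more columns, at least half contain an exception. The exception rate is then at least $1/(2k)>\varepsilon$, so the miner must return "none". Apply Theorems 4 and 2. ∎

**Remark 2.** An $\varepsilon$-cluster on $k$ rows has exceptions in at most an $\varepsilon k$ fraction of its columns. Theorem 2 with $\varepsilon=\Theta(1/k)$ therefore solves the problem of Theorem 4 from $n^{1-\Omega(1/\sqrt k)}$ entries per row. So the square-root law also governs the size of the largest exact cluster.

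### 4.2 A Fixed Number of Rows

At a finer accuracy we can determine the exponent exactly. In particular, three rows already require summaries of $\Omega(\sqrt n)$ bits.

**Theorem 5.** *Fix $k\ge3$ and $F=0$. Suppose the decoder holds row $k$ in full and must estimate $\mathrm{agr}(A)$ within $2^{-k-3}n$, with probability $2/3$. Summaries of $\Omega(n^{1-1/(k-1)})$ bits are necessary for the other rows, and $O(n^{1-1/(k-1)}\log^2n)$ bits suffice.*

*Proof.* Put $r=k-1$. For the upper bound, each summarized row keeps each entry with probability $\rho=(C\log n/n)^{1/r}$, for a large constant $C$. For fixed labels, each column without exceptions is fully visible independently with probability $\rho^r$. Up to translation, only polynomially many labellings have any such column. A Chernoff bound and a union bound give the estimate.

*The two distributions.* For the lower bound, assume for simplicity that $10$ divides $n$. Let $a_1,\dots,a_r$ be independent uniform vectors in $\{\pm1\}^n$. Draw independent uniform lags $T_i\in\{1,\dots,n/10\}$, and a uniformly random subset $G$ of $\{1,\dots,0.9n\}$.

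In the null case, $a_k$ is uniform and independent of the rest. In the planted case,

$$a_k(x)=\prod_{i\le r}a_i(x+T_i)\qquad(x\in G),$$

and $a_k$ is uniform elsewhere. Row $i$ of $A$ encodes $+1$ as $0$ and $-1$ as $i$.

For any offsets, at most one sign pattern gives a column without exceptions. Indeed, two such patterns would differ by the same amount in every row, while the difference in row $i$ lies in $\{0,\pm i\}$. A Chernoff bound and a union bound over lags and patterns give $\mathrm{agr}\le(1+o(1))2^{-k}n$ in the null case. In the planted case, the all-zero columns give $\mathrm{agr}\ge(1.35-o(1))2^{-k}n$. Both statements hold with probability $1-o(1)$, so the decoder must distinguish the cases.

Fix the random bits of the scheme. Let $\kappa$ be the relative entropy of the planted law of $(S_1,\dots,S_r,T,G,a_k)$ with respect to its null law. By Pinsker's inequality, some choice of the bits has $\kappa=\Omega(1)$.

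*Predicting one entry.* For $y\notin U$, define

$$\alpha_i(y,U)=\mathbb E\Big[\mathbb E\big[a_i(y)\mid S_i,\ a_i|_U\big]^2\Big].$$

This quantity increases with $U$. Apply the chain rule to the entries $a_k(x)$ for $x\in G$. At $x$, condition further on each $a_i$ restricted to $U_i=(G\setminus\{x\})+T_i$. These restrictions determine all the other planted entries.

The first $r$ rows remain independent under this conditioning, so the bias of $a_k(x)$ is the product of their biases. A sign with bias $b$ has relative entropy at most $b^2$ with respect to a uniform sign. Hence

$$\kappa\le\sum_{x\le0.9n}\mathbb E_{T,G}\prod_{i\le r}\alpha_i(x+T_i,U_i). \tag{7}$$

*Separating the rows.* Let $\bar\alpha_i(y)$ be the mean of $\alpha_i(y,U)$ when $U$ contains each other position independently with probability $2^{-1/r}$. Given $T$, the set $U_i$ can be coupled to lie inside the intersection of $r$ independent sets of this kind. By monotonicity,

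$$\mathbb E_G\,\alpha_i(x+T_i,U_i)^r\le\bar\alpha_i(x+T_i)^r.$$

Hölder's inequality now bounds the expectation over $G$ in (7) by $\prod_i\bar\alpha_i(x+T_i)$.

Finally, reveal $a_i$ in the order of independent uniform times in $[0,1]$. Let $U_s$ contain each position other than $y$ independently with probability $s$. The chain rule, Pinsker's inequality and monotonicity give

$$K\ge I(S_i;a_i)\ge\sum_y\int_0^1\tfrac12\,\mathbb E\,\alpha_i(y,U_s)\,ds\ge\frac{1-2^{-1/r}}2\sum_y\bar\alpha_i(y).$$

Thus $\sum_y\bar\alpha_i(y)\le4rK$. Averaging over the independent lags in (7) gives $\kappa\le n(40rK/n)^r$. Therefore $K=\Omega(n^{1-1/r})$. ∎

## 5 Related Work

Mining from a small random discriminating set goes back to Procopiuc et al. [3]. It was adapted to additive co-clusters [4], to lags [5] and to fuzzy lags [1]. Theorem 3 is an analysis of that strategy with exceptions allowed. Algorithm 1 uses a discriminating set of rows instead, weighted so that they never need to be observed all together.

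Ganesh et al. [11] give matching upper and conditional lower bounds for finding the best cyclic alignment of $k$ strings exactly, as well as an approximation algorithm. Bulteau et al. [12] prove tight lower bounds for exact circular consensus problems. Boucher et al. [13] rule out efficient approximation schemes for consensus patterns, under a standard assumption. Theorem 1 combines an approximation gap with a cluster that occupies a constant fraction of every row, and it determines the order of the exponent.

For two strings, summaries of size $\tilde O(\sqrt n)$ that approximate distances under all cyclic shifts were given by Crouch and McGregor [14] and improved by Golan et al. [15]. Uznański [16] studies the related streaming problem. Andoni and Krauthgamer [17] combined random shifts with noise to prove communication lower bounds for edit distance. We know of no earlier polynomial lower bound for summaries that approximate the lagged agreement of several rows.

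Exponents of the form $1-1/d$ appear in hidden hypermatching problems [18], and Doriguello and Montanaro [19] connect such problems with polynomial degree. There the entire grouping of positions is random. Here only $k$ lags are hidden, and in Theorem 4 the rows are correlated even in pairs.

Several of our tools come from other areas. The use of Chebyshev polynomials to estimate a $k$-wise intersection from $O(\sqrt k)$-wise ones is due to Linial and Nisan [20]. Lemma 3 is a continuous version of the dual polynomial for OR [21], whose decay was exploited in [22]. The duality between polynomial approximation and indistinguishable distributions is developed in [23, 24]. The entropy formulation of hypercontractivity follows [25], and the intersection argument in Theorem 5 follows Bollobás and Thomason [26].

## 6 Discussion, Conclusions and Future Work

The exception rate governs both costs of mining. The exponent of the run-time grows as $1/\varepsilon$, while the saving in the exponent of the data shrinks only as $\sqrt\varepsilon$. Under Gap-ETH, the factor $\log(1/\gamma)$ that appears in the exponent of [1] is unavoidable. The observation in [1] that partial data can suffice has a counterpart for all matrices, provided the entries are dropped at random.

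The algorithms establish exponents and are not practical as written. Four questions remain open.

1. For arbitrary summaries, the upper and lower bounds on the saving in the exponent differ by a factor of $\log(1/\varepsilon)$.
2. The data lower bounds do not cover algorithms that choose entries adaptively across rows.
3. The hard matrices have about $1/\varepsilon$ rows. Clusters with polynomially many rows may be recoverable from less data per row.
4. We follow the basic model of [1], in which the fuzzy displacements of different columns may cross or share entries. The optimal dependence on $F$ when they must preserve time order is not determined here.
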